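# Reproduction by static potentials of the first-passage-time statistics of a Brownian particle with an exponentially decaying drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift that decays exponentially in time, such as the adaptation current of an integrate-and-fire neuron, changes the first-passage-time distribution of a Brownian particle. We ask whether exactly the same distribution can be produced by a particle with constant diffusion coefficient in some time-independent potential. For the Wiener process biased towards the threshold and a sufficiently weak exponential drift, it can. We construct the potential for all starting points in a given compact range, outside a set whose measure is at most proportional to the drift amplitude. For sufficiently strong adaptation no such potential exists. For the Ornstein–Uhlenbeck process, adaptation of any strength excludes a static potential, provided that its time constant exceeds half the membrane time constant. In this case equilibrium gradient diffusions in every finite dimension are excluded too. Finally, consider any potential whose restoring force diverges far below the threshold. For all but countably many time constants, a static potential is excluded for every nonzero amplitude and every starting point, with at most one exceptional starting point.

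## 1. Introduction

In many experiments on fluctuating systems only the time at which a threshold is reached is recorded. Examples are the rupture of a molecular bond and the firing of a neuron. It is then common to interpret the first-passage-time (FPT) distribution through a Brownian particle in a fixed potential. Bal and Chou [1] used inverse spectral theory to study how much of that potential the data determine, and Fok and Chou [2] treated reconstruction from several distributions. Mazzolo [3] exhibited different diffusions with a common FPT density. Keidar, Reuveni and Sokolov [4] determined which profiles of the mean FPT can be realized by a potential.

The FPT laws of time-homogeneous one-dimensional diffusions are quite special. They are unimodal [5] and infinitely divisible, they have a spectral factorization [6], and their densities are bell-shaped, meaning that the $n$th derivative has exactly $n$ zeros [7]. Yamazato also characterized these laws in the wider setting of generalized diffusions [6]. These results do not say whether a given time-dependent system produces such a law.

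Spiking neurons provide a basic time-dependent system, because each spike leaves an adaptation current that decays exponentially. Lindner [8] computed its effect on the FPT moments. Urdapilleta expanded the whole distribution in powers of the amplitude, first for the Wiener process [9] and then for an arbitrary potential [10]. The terms are explicit for the Wiener and Ornstein–Uhlenbeck processes, which are the perfect and leaky integrate-and-fire models. It is also known that interval densities of adapting neurons can be well *approximated* by those of a biased random walk without adaptation [11].

Here we ask whether the exponential drift can be replaced *exactly* by a change of potential. To our knowledge this question has not been considered. The recurrence of [10] is suited to it, since it copies the singularities of the unperturbed Laplace transform at multiples of the decay rate. We show that a static potential can absorb these copies for the weakly driven Wiener process, at most starting points (Theorem 1). We then give two obstructions for confining potentials (Theorems 2 and 3).

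## 2. Static and driven first-passage-time laws: Theoretical framework

The model of [10] is
$$\dot x=-U'(x)+(\epsilon/\tau_{\rm d})\,e^{-t/\tau_{\rm d}}+\sqrt{2D}\,\xi(t),$$
started at $x_0$ and stopped at $x_{\rm thr}>x_0$. In terms of $y=(x_{\rm thr}-x)/\sqrt D$ and $W(y)=U(x)/D$, it reads
$$dy=\left[-W'(y)+\alpha e^{-\lambda t}\right]dt+\sqrt2\,dB_t,\qquad y(0)=\ell>0. \tag{1}$$
Here $B$ is a standard Brownian motion, $\lambda=1/\tau_{\rm d}$ and $\alpha=-\epsilon/(\tau_{\rm d}\sqrt D)$. Adaptation corresponds to $\alpha>0$.

By a potential we mean a function $W$ on $[0,\infty)$ with locally absolutely continuous derivative. Let $T$ be the hitting time of $0$, and let $\phi(\ell;s,\alpha)=\langle e^{-sT}\rangle$. We call a law **static** if it is the law of $T$ for $\alpha=0$, for some potential and some starting point. Since $D$ has been scaled out, the static system may have any threshold and any constant diffusion coefficient.

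The drift in Eq. (1) is bounded for $0\le y\le3\ell$, so
$$\lim_{t\to0}t\log{\rm Prob}(T\le t)=-\ell^2/4. \tag{2}$$
Two systems with the same FPT law therefore have the same $\ell$.

### 2.1. The static system

We recall some classical facts [12, 13]. Let $V$ be real and locally integrable on $[0,\infty)$, and suppose that $-\partial_y^2+V$ is nonnegative with a Dirichlet condition at $0$. The operator is then limit point at infinity. Its spectral measure $\rho$ is a positive measure on $[0,\infty)$ with $\int(1+E^2)^{-1}\rho(dE)<\infty$.

Let $S(y,E)$ solve $-S''+VS=ES$ with $S(0)=0$ and $S'(0)=1$, and write $S(E)=S(\ell,E)$. This function is bounded for $E\ge0$. Its zeros are simple, and the $m$th one is $\pi^2m^2/\ell^2+O(1)$.

For $z>0$, let $f(y;z)$ be the square-integrable solution at energy $-z$ with $f(0;z)=1$. It is positive, and its eigenfunction transform is $1/(E+z)$. Hence
$$f(\ell;z)-f(\ell;z')=\int\left(\frac1{E+z}-\frac1{E+z'}\right)S(E)\,\rho(dE). \tag{3}$$

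For Eq. (1) with $\alpha=0$, take $V=W'^2/4-W''/2$. Then
$$\langle e^{-sT}\rangle=c\,f(\ell;s),\qquad c=e^{[W(\ell)-W(0)]/2}. \tag{4}$$
By Eqs. (3) and (4), the FPT density is $p(t)=c\int e^{-Et}S(E)\rho(dE)$. In particular,
$$p\text{ is analytic for }{\rm Re}\,t>0,\qquad |p(t)|\le C\left[1+({\rm Re}\,t)^{-N}\right], \tag{5}$$
with $N=2$.

Property (5) also holds for the exit time from an open set $\Omega\subset\mathbb R^d$ of an *equilibrium gradient diffusion* started at a point $x\in\Omega$. By this we mean $dX=-\nabla\Phi\,dt+\sqrt2\,dB$, with $\Phi$ smooth on $\mathbb R^d$ and $e^{-\Phi}$ integrable. Indeed, let $-H$ be its Dirichlet generator in $L^2(\Omega,e^{-\Phi})$. Then $p(t)=(He^{-tH}1)(x)$. The spectral theorem gives $\|H^je^{-tH}1\|\le C_j({\rm Re}\,t)^{-j}$, and interior elliptic estimates give $|g(x)|\le C\sum_{j=0}^d\|H^jg\|$. Thus (5) holds with $N=d+1$.

### 2.2. The driven system

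Let $Z=2^{-1/2}\int_0^\infty e^{-\lambda t}dB_t$, a Gaussian variable of variance $1/(4\lambda)$. For $s>0$, the Cameron–Martin formula gives
$$\phi(y;s,\alpha)=\left\langle e^{-sT}e^{\alpha Z-\alpha^2/(8\lambda)}\right\rangle_0,$$
where the average refers to the undriven system. This is entire in $\alpha$ and bounded by $e^{({\rm Im}\,\alpha)^2/(8\lambda)}$. Therefore $\phi=\sum_n\alpha^n\phi_n(y;s)$ converges for every $\alpha$, and each $\phi_n$ is bounded in $y$.

The backward equation for $e^{-st}\phi(y;s,\alpha e^{-\lambda t})$ gives the recurrence of [10],
$$(s+n\lambda)\phi_n-\phi_n''+W'\phi_n'=\phi_{n-1}',\qquad\phi_n(0)=\delta_{n0},\qquad\phi_{-1}=0. \tag{6}$$

## 3. Existence and non-existence of a static potential

### 3.1. The Wiener process

Here $W(y)=vy$ with $v>0$.

**Theorem 1.** *Fix $v,\lambda>0$.*

*(a) For every compact interval $J\subset(0,\infty)$ there are $\alpha_0,C_0>0$ with the following property. If $0<|\alpha|\le\alpha_0$, the FPT law is static for all $\ell\in J$ outside a set of Lebesgue measure at most $C_0|\alpha|$.*

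*(b) For every $\ell>0$, the law is not static when $\alpha>0$ is sufficiently large.*

The FPT law supplies only the product $S\rho$ in Eq. (3). To prove (a), we factor this product so that $\rho$ is positive, obtain a potential from $\rho$, and check that it returns the chosen $S$. Throughout the proof of (a), $|\alpha|$ is small and constants depend only on $v$, $\lambda$ and $J$.

#### 3.1.1. The phase of the Laplace transform

Put $\kappa=\sqrt{s+v^2/4}$ and write $\phi=e^{(v/2-\kappa)\ell}\chi(\kappa)$. In the Appendix we show that $\chi$ extends analytically to ${\rm Re}\,\kappa>0$ and continuously to ${\rm Re}\,\kappa\ge0$. There it has the form $\chi=a_0\Psi$, where
$$\Psi(\kappa)=1+\frac{a_1}{1+\kappa}+\omega(\kappa),\qquad|\omega|\le\frac{C|\alpha|}{(1+|\kappa|)^2},\qquad|\partial_\ell\chi|\le C|\alpha|, \tag{7}$$
with real numbers $a_0=1+O(|\alpha|)$ and $a_1=O(|\alpha|)$. We also show that $\omega(ik)$ is locally absolutely continuous for $k\ge0$, and that for a constant $K$
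$$|\partial_k\,\omega(ik)|\le\frac{G(k)}{(1+k)^3},\qquad G(k)=K|\alpha|+\sum_{j\ge1}\frac{(K|\alpha|)^j}{|k-\sqrt{j\lambda}|^{1/2}}. \tag{8}$$
The singularities of $G$ are the branch points created by the recurrence.

Set $F(\kappa)=e^{-\kappa\ell}\Psi(\kappa)$. Since $T$ is finite almost surely,
$$\phi=F(\kappa)/F(v/2). \tag{9}$$
Write $F(ik)=|\Psi(ik)|e^{-i\Theta(k)}$, with $\Theta$ continuous and $\Theta(0)=0$. Taking the logarithm in Eq. (7) gives
$$\Theta(k)=k\ell+\frac{a_1k}{1+k^2}+\theta(k),\qquad|\theta|\le\frac{C|\alpha|}{(1+k)^2},\qquad|\theta'|\le\frac{CG}{(1+k)^3}. \tag{10}$$
Consequently
$$\Theta^2=\ell^2k^2+2\ell a_1+r(k),\qquad|r|\le\frac{C|\alpha|}{1+k},\qquad|r'|\le\frac{CG}{(1+k)^2}. \tag{11}$$
For each $m\ge1$ choose $k_m>0$ with $\Theta(k_m)=\pi m$. By Eq. (11), $\ell^2k_m^2=\pi^2m^2+O(|\alpha|)$.

The points $k_m$ must stay away from the branch points. Let $M\ge2$ be a constant to be fixed below, and assume $MK|\alpha|\le1/2$. We retain those $\ell$ for which
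$$|\sin\Theta(\sqrt{j\lambda})|\ge(MK|\alpha|)^j\qquad\text{for all }j\ge1. \tag{12}$$
By Eq. (7), $\partial_\ell\Theta(\sqrt{j\lambda})=\sqrt{j\lambda}+O(|\alpha|)$. The $j$th condition therefore fails on $O(\sqrt j)$ intervals, each of length $O((MK|\alpha|)^j/\sqrt j)$. The total measure discarded is at most $CM|\alpha|$.

Equations (8) and (10) give $|\Theta(k)-\Theta(k')|\le C|k-k'|^{1/2}$ for $|k-k'|\le1$. Since $\sin\Theta(k_m)=0$, condition (12) implies
$$|k_m-\sqrt{j\lambda}|^{1/2}\ge C^{-1}(MK|\alpha|)^j\qquad\text{for all }m,j\ge1.$$
For any $u\neq k_m$, the average of $|k-u|^{-1/2}$ over an interval with endpoint $k_m$ is at most $4|k_m-u|^{-1/2}$. The average of $G$ over any such interval is thus at most
$$\varepsilon=K|\alpha|+C/M. \tag{13}$$

#### 3.1.2. A positive spectral measure

For $k>0$ different from all the $k_m$, define
$$q_m(k)=\frac{r(k_m)-r(k)}{\ell^2(k_m^2-k^2)},\qquad\text{so that}\qquad1+q_m(k)=\frac{\pi^2m^2-\Theta(k)^2}{\ell^2(k_m^2-k^2)}.$$
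If $k_m/2\le k\le2k_m$, Eqs. (11) and (13) give $|q_m|\le C\varepsilon m^{-3}$. Otherwise the bound on $r$ gives
$$|q_m|\le\frac{C|\alpha|}{(m+k)^2}\left(\frac1m+\frac1{1+k}\right).$$
We choose $M$ large and then $\alpha_0$ small, so that $|q_m|\le1/2$ in both cases. Summing over $m$ gives
$$\sum_m|q_m(k)|\le C(1+k)^{-2}\log(2+k). \tag{14}$$

Our candidate for $kS(k^2)$ is the odd entire function
$$\Sigma(k)=k\ell\prod_{m\ge1}\frac{\ell^2(k_m^2-k^2)}{\pi^2m^2}.$$
Euler's product for $\sin\Theta$ shows that
$$w(k):=\frac{-{\rm Im}\,F(ik)}{\Sigma(k)}=|\Psi(ik)|\,\frac{\Theta(k)}{k\ell}\prod_{m\ge1}\left[1+q_m(k)\right]. \tag{15}$$
The first two factors on the right are $1+O(|\alpha|(1+k)^{-2})$. For the first, this uses that $a_1$ is real. For the second near $k=0$, it uses $\Theta(0)=0$ and $G=O(|\alpha|)$ on $[0,\sqrt\lambda/2]$. Together with Eq. (14), this yields
$$C^{-1}\le w(k)\le C,\qquad|w(k)-1|\le C(1+k)^{-7/4}. \tag{16}$$

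We now use a special case of the theorem of Killip and Simon [14, Theorem 1.2]: *if $w$ satisfies (16), then*
$$\rho(dE)=\pi^{-1}w(\sqrt E)\sqrt E\,dE,\qquad E\ge0, \tag{17}$$
*is the Dirichlet spectral measure of $-\partial_y^2+V$ for a real $V\in L^2(0,\infty)$.* Their hypotheses hold because the support is $[0,\infty)$, there are no eigenvalues, and the integrands of their normalization and quasi-Szegő conditions are $O((1+k)^{-3/2})$ in the variable $k$.

#### 3.1.3. Identification of the potential

Let $S$ and $f$ belong to this $V$. We prove that $kS(k^2)=\Sigma(k)$ by the orthogonality argument of Gel'fand and Levitan (see [12]). Let $\mathcal P\subset L^2(0,\infty)$ be the space of sine transforms of real square-integrable functions supported in $[0,\ell]$.

First, $\Sigma-\sin k\ell\in\mathcal P$. On the circles $|k|=(n+\frac12)\pi/\ell$, the quotient
$$\frac{\Sigma(k)}{\sin k\ell}=\prod_m\left[1+\frac{\ell^2k_m^2-\pi^2m^2}{\pi^2m^2-\ell^2k^2}\right]$$
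is uniformly bounded, so $\Sigma$ has exponential type at most $\ell$. On the real axis, $\Sigma-\sin k\ell=O(1/k)$ by Eqs. (7), (15) and (16). The claim follows from the Paley–Wiener theorem.

Second, $w\Sigma-\sin k\ell$ is orthogonal to $\mathcal P$. By Eq. (7), $\Psi-1$ lies in the Hardy space $H^2$ of the right half-plane. It is therefore the Laplace transform of a real $h\in L^2(0,\infty)$, and
$$w\Sigma-\sin k\ell=-{\rm Im}\left\{e^{-ik\ell}[\Psi(ik)-1]\right\}=\int_0^\infty h(y)\sin k(\ell+y)\,dy.$$

The function $kS(k^2)$ has the same two properties. The functions $kS(y,k^2)$ and $\sin ky$ are obtained from each other by operators of the form "identity plus a Volterra integral over $[0,y]$", with continuous kernels independent of $k$ [12]. This gives the first property.

For the second, take $g\in C_c^\infty(0,\ell)$ with sine transform $\hat g$. The same operators show that $\hat g(k)/k=\int g_1(y)S(y,k^2)\,dy$, where $g_1$ is continuous and vanishes near $\ell$ and beyond. The eigenfunction expansion of $g_1$ converges locally uniformly, since $\hat g$ decays rapidly. At $y=\ell$ it gives $\int\hat g\,w\,kS(k^2)\,dk=0$. Also $\int\hat g\sin k\ell\,dk=0$. By density, the $L^2$ function $w\,kS(k^2)-\sin k\ell$ is orthogonal to $\mathcal P$.

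It follows that $\Delta=\Sigma-kS(k^2)$ lies in $\mathcal P$, while $w\Delta$ is orthogonal to $\mathcal P$. Hence $\int w\Delta^2dk=0$, and $\Delta=0$.

Equations (15) and (17) now give $S(E)\rho(dE)=-\pi^{-1}{\rm Im}\,F(i\sqrt E)\,dE$. Apply Cauchy's formula to the bounded function $F(\sqrt z)$ in the plane cut along the negative axis. It shows that $F(\sqrt z)-F(\sqrt{z'})$ equals the right side of Eq. (3). Both $f(\ell;z)$ and $F(\sqrt z)$ vanish as $z\to+\infty$, so they are equal.

Finally, define the static potential
$$\widehat W(y)=-2\log f(y;v^2/4). \tag{18}$$
It satisfies $\widehat W'^2/4-\widehat W''/2=V+v^2/4$. By Eq. (4), its FPT from $\ell$ has Laplace transform
$$\frac{f(\ell;s+v^2/4)}{f(\ell;v^2/4)}=\frac{F(\kappa)}{F(v/2)}.$$
This agrees with Eq. (9), which proves part (a).

#### 3.1.4. Strong adaptation

Before absorption,
$$y(t)=\ell-vt+(\alpha/\lambda)(1-e^{-\lambda t})+\sqrt2B_t.$$
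Let $\alpha\to+\infty$. Considering the single time $t=\ell/\alpha$ gives ${\rm Prob}(T\le1)\ge e^{-C\alpha}$. On $[1,2]$ the deterministic part is of order $\alpha$, so ${\rm Prob}(1<T\le2)\le e^{-\alpha^2/C}$.

Moreover, ${\rm Prob}(T\le2)\to0$, and considering the time $t=2(\ell+\alpha/\lambda)/v$ shows that ${\rm Prob}(T\le C\alpha)\to1$. Some unit interval beyond $t=2$ therefore has probability at least $1/(C\alpha)$. For large $\alpha$, the interval $(1,2]$ carries less probability than both an earlier and a later unit interval. The law is thus not unimodal, whereas every static law is [5]. This proves part (b). ∎

### 3.2. The Ornstein–Uhlenbeck process

Now $W(y)=vy+y^2/(2\tau_{\rm m})$ with $v\in\mathbb R$, which covers both the sub-threshold and supra-threshold regimes. Put $\nu=\tau_{\rm m}/\tau_{\rm d}$.

**Theorem 2.** *Suppose that*
$$\beta:=\alpha\,\frac{\sin\pi\nu}{1-\nu}>0, \tag{19}$$
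*where the fraction equals $\pi$ at $\nu=1$. Then, for every $v$ and $\ell$, the FPT law has no density with property (5), for any $N$. It is therefore neither static nor the exit-time law of an equilibrium gradient diffusion in any finite dimension. Condition (19) holds for every $\alpha>0$ when $\tau_{\rm d}>\tau_{\rm m}/2$.*

To prove this, we rescale $t$ and $y$ so that $\tau_{\rm m}=1$. This preserves the sign of $\alpha$. Then $e^ty(t)=b(t)+\sqrt2\int_0^te^udB_u$, and we set
$$b(t)=\ell+\int_0^t\left[\alpha e^{(1-\nu)u}-ve^u\right]du,\qquad\sigma(t)=\frac{e^{2t}-1}2.$$
The function $b$ is entire and ${\rm Im}\,b(i\pi)=\beta$. Also $|b(t)|\le Ce^{{\rm Re}\,t}$ when ${\rm Re}\,t\ge0$ and ${\rm Im}\,t$ is bounded.

For $q>0$, the process $\exp[-qe^ty(t)+qb(t)-q^2\sigma(t)]$ is a martingale. Up to time $T$ it is at most $e^{qb(t)-q^2\sigma(t)}$, which is bounded and tends to $0$. Optional stopping gives the classical identity of Shepp and Novikov [15],
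$$\left\langle e^{qb(T)-q^2\sigma(T)}\right\rangle=1,\qquad q>0. \tag{20}$$

Suppose that $T$ has a density $p$ satisfying (5). For $q=ke^{-i\varphi}$, with $k>0$ and $\varphi\in\mathbb R$, define
$$\Lambda_\pm(k,\varphi)=\int_{\Gamma_\varphi}e^{\pm qb(t)-q^2\sigma(t)}p(t)\,dt.$$
Here $\Gamma_\varphi$ is the polygonal path $0\to\delta\to\delta+i\varphi\to+\infty+i\varphi$, and the value does not depend on $\delta>0$. The integrand decays doubly exponentially along horizontal rays with $|{\rm Im}\,t-\varphi|<\pi/4$. By Cauchy's theorem, the path can therefore be held fixed under small changes of $q$. So $\Lambda_\pm$ are analytic on the Riemann surface of $\log q$, and Eq. (20) gives $\Lambda_+\equiv1$.

We examine $\Lambda_-$ in the quadrant $0\le\varphi\le\pi/2$ for large $k$, taking $\delta=k^{-2}$.

*The side $\varphi=0$.* Since $b>0$ near $t=0$ and $|b|\le Ce^t$, we have $kb+k^2\sigma\ge0$ on $[0,\infty)$ for large $k$. Dominated convergence gives $\Lambda_-(k,0)\to0$.

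*The side $\varphi=\pi/2$.* The integrals $\Lambda_-(k,\pi/2)$ and $\Lambda_+(k,3\pi/2)=1$ have the same integrand, $e^{ikb+k^2\sigma}p$. Their difference is an integral over two horizontal rays and over the segment $t=\delta+i(\pi+\tau)$, $|\tau|\le\pi/2$. On the segment,
$${\rm Re}(ikb+k^2\sigma)\le-\beta k+Ck|\tau|-k^2\sin^2\tau+C\le-\beta k+C'.$$
On the rays, with $u={\rm Re}\,t$, the same real part is at most $Cke^u-k^2e^{2u}/2$. By (5),
$$|\Lambda_-(k,\pi/2)-1|\le Ck^{2N}e^{-\beta k}\longrightarrow0.$$

*The interior.* On $[0,\delta]$ the quantity $q^2\sigma$ is bounded. On the segment $t=\delta+i\tau$ with $0\le\tau\le\varphi$,
$${\rm Re}(q^2\sigma)=\tfrac12k^2\left[e^{2\delta}\cos2(\varphi-\tau)-\cos2\varphi\right]\ge-C,$$
because the cosine decreases on $[0,\pi]$. On the final ray, ${\rm Re}(q^2\sigma)\ge k^2(e^{2u}-1)/2$. Hence $|\Lambda_-|\le e^{Ck}$ in the quadrant for large $k$.

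By the Phragmén–Lindelöf principle, $\Lambda_-$ is bounded there. A bounded analytic function in a sector cannot tend to different limits along the two sides [16, §5.6]. We have found the limits $0$ and $1$, a contradiction. ∎

### 3.3. Other confining potentials

The condition $W'(y)\to+\infty$ holds for the leaky, quadratic and exponential integrate-and-fire models. No explicit solution is needed for the next result.

**Theorem 3.** *Suppose that $W'(y)\to+\infty$ as $y\to\infty$. For each $\lambda>0$ outside a countable set depending only on $W$, there is at most one pair $(\ell,\,{\rm sign}\,\alpha)$ for which some $\alpha\ne0$ gives a static FPT law.*

The proof compares signs of residues. Along one sequence of poles, the signs for the driven system do not depend on $\ell$ or $|\alpha|$. For a static system they determine $\ell$.

Let $H=-\partial_y^2+W'\partial_y$ act in $L^2(e^{-W}dy)$, with a Dirichlet condition at $0$ and inner product $(\cdot,\cdot)$. Since $W'\to\infty$, the weight is integrable and $H$ has compact resolvent. Its eigenvalues $0<E_0<E_1<\cdots$ are simple. Let $e_0>0$ be the normalized ground state. The function $e^{-W}e_0'$ is strictly decreasing, and if it ever became negative, so would $e_0$. Thus $e_0'>0$.

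Let $R(z)=(z+H)^{-1}$. The operator $\partial R(z)$, with $\partial=\partial_y$, is meromorphic in $z$ and has norm at most $({\rm Re}\,z)^{-1/2}$ for ${\rm Re}\,z>0$. For functions vanishing at $0$, the norm of the derivative controls the values locally uniformly.

The $\phi_n$ are bounded, hence square integrable, and $H$ is limit point. Equation (6) therefore gives, inductively,
$$\phi_0=1-sR(s)1,\qquad\phi_n=R(s+n\lambda)\,\partial\phi_{n-1}. \tag{21}$$
On any compact set of $s$, the factors $\partial R(s+n\lambda)$ are analytic for large $n$, with norm $O(n^{-1/2})$. So $\phi$ extends meromorphically to all $s$, with poles only at the points $-E_j-n\lambda$.

We exclude the countably many values $\lambda=(E_j-E_0)/n$ with $j,n\ge1$. At $s_n=-E_0-n\lambda$, the only singular factor in Eq. (21) is then $R(s+n\lambda)$. Consequently the pole is at most simple, and
$$\mathop{\rm Res}_{s=s_n}\phi(y;s,\alpha)=\alpha^nc_n\,Q(y,\alpha). \tag{22}$$
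Here $c_0=E_0(e_0,1)>0$, and
$$c_n=(E_0+n\lambda)\left(e_0,\ \partial R(-E_0-\lambda)\,\partial R(-E_0-2\lambda)\cdots\partial R(-E_0-n\lambda)1\right),$$
$$Q(\cdot,\alpha)=e_0+\sum_{j\ge1}\alpha^jR(j\lambda-E_0)\,\partial\cdots R(\lambda-E_0)\,\partial e_0.$$
The factor $Q$ is the same for every $n$.

Next, we show that $Q(y,\alpha)>0$ for all $y>0$ and real $\alpha$. The Laplace transform of a positive measure converges up to its rightmost real singularity, so $\phi=\langle e^{-sT}\rangle$ for $s>-E_0$. Equation (22) with $n=0$ gives $Q\ge0$. The Markov property gives
$$\phi(y;s,\alpha)\ge e^{-st}\left\langle\phi(y(t);s,\alpha e^{-\lambda t})\,\mathbf 1_{T>t}\right\rangle.$$
Multiplying by $s+E_0$ and applying Fatou's lemma as $s\downarrow-E_0$, we obtain
$$Q(y,\alpha)\ge e^{E_0t}\left\langle Q(y(t),\alpha e^{-\lambda t})\,\mathbf 1_{T>t}\right\rangle.$$
For large $t$, the function $Q(\cdot,\alpha e^{-\lambda t})$ is close to $e_0$ on $[1,2]$ and so is positive there. The event $\{T>t,\ y(t)\in[1,2]\}$ has positive probability. Hence $Q>0$.

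Each $c_n$ is meromorphic in $\lambda$. It is not identically zero, because the pole of $R$ at $-E_0$ gives
$$\lim_{\lambda\to0}\lambda^nc_n=c_0\,\frac{[-(e_0,e_0')]^n}{n!}\ne0.$$
After excluding countably many further values of $\lambda$, all $c_n$ are nonzero.

Suppose now that the law is static, and let $S$ and $\rho$ belong to the static system. By Eq. (2), that system has the same $\ell$. By Eqs. (3) and (4), the residue at $s_n$ equals $c\,S(-s_n)\,\rho(\{-s_n\})$. Comparison with Eq. (22) gives
$${\rm sign}(\alpha^nc_n)={\rm sign}\,S(E_0+n\lambda)\qquad\text{for all }n\ge0.$$
The zeros of $S$ are simple and lie at $\pi^2m^2/\ell^2+O(1)$, so their spacing eventually exceeds $\lambda$. The number of sign changes in $(\alpha^nc_n)_{0\le n\le N}$ is therefore
$$\frac\ell\pi\sqrt{\lambda N}+O(1). \tag{23}$$
This count depends only on $W$, $\lambda$ and the sign of $\alpha$, so Eq. (23) holds for at most one $\ell$. The counts for the two signs of $\alpha$ add up to $N$, so it also holds for at most one sign. ∎

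## 4. Comparison to previously simulated cases

Figure 1 of [10] shows Ornstein–Uhlenbeck FPT densities with $\tau_{\rm m}=10$ ms and $\tau_{\rm d}=100$ ms, so that $\nu=0.1$. The eight cases with $\epsilon=-0.5$ or $\epsilon=-2$ satisfy condition (19). None of these distributions can be generated by a static potential, in either regime and at either noise level. Theorem 2 also covers adaptation with $\tau_{\rm m}=\tau_{\rm d}$, where the explicit formulae of [10] need separate treatment.

For the cases of that figure with $\epsilon>0$, condition (19) fails. Theorem 3 applies to them if the chosen time constant avoids its countable exceptional set, which we have not checked. All these statements concern exact equality, and they are compatible with the good approximate fits reported in [11].

## 5. Concluding remarks

We have shown that an exponentially decaying drift may leave no trace of its time dependence in a single FPT distribution. For the parameters of Theorem 1(a), no number of independent passage times distinguishes the driven Wiener process from the static potential (18). By [6, 7], its FPT law is then infinitely divisible and has a bell-shaped density. A leak changes the answer: under condition (19), arbitrarily weak adaptation excludes every static potential. These results concern one passage with a prescribed amplitude. In a stationary spike train the amplitude is random, and we have not treated that mixture.

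The classification is not complete. For the Wiener process we have not decided the intermediate amplitudes, large negative $\alpha$, or the starting points discarded in Eq. (12). We also do not know whether the exceptional starting point allowed by Theorem 3 ever occurs.

## Appendix

### Uniform bounds on the Wiener series

We prove Eqs. (7) and (8). Put $\phi_n=e^{vy/2}\psi_n$ and $\kappa_j=\sqrt{\kappa^2+j\lambda}$. Equation (6) becomes
$$\psi_0=e^{-\kappa_0y},\qquad(\kappa_n-\partial)(\kappa_n+\partial)\psi_n=(\partial+v/2)\psi_{n-1},\qquad\psi_n(0)=0\quad(n\ge1). \tag{A1}$$
Boundedness of $\phi_n$ selects the solution spanned by the $e^{-\kappa_jy}$ with $j\le n$. We have $\chi=\sum_n\alpha^n\chi_n$, where $\chi_n=e^{\kappa_0\ell}\psi_n(\ell)$ and $\chi_0=1$.

First regard $\kappa_0,\dots,\kappa_n$ as independent complex variables. With $\eta=\min(1/2,\sqrt\lambda/10)$, call them *admissible* if
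$$|\kappa_i+\kappa_j|\ge\eta(2+|\kappa_i|)\quad(i<j),\qquad{\rm Re}\,\kappa_j\ge{\rm Re}\,\kappa_0-1.$$
Let $g_{j,n}$ be the convolution on $[0,\infty)$ of $e^{-\kappa_jy},\dots,e^{-\kappa_ny}$, and put $g_{n+1,n}=0$. Then
$$g_{j,n}'=-\kappa_jg_{j,n}+g_{j+1,n},\qquad|g_{j,n}(y)|\le e^{y}\,e^{-y\min_i{\rm Re}\,\kappa_i}.$$

In the basis $(g_{j,n-1})_{0\le j<n}$ we thus have $\partial=-\mathsf D+\mathsf N$, where $\mathsf D$ is diagonal with entries $\kappa_j$ and $\mathsf N$ is the shift. Give a coefficient vector $(u_j)$ the norm $\sum_j\eta^j|u_j|$, so that $\|\mathsf N\|\le\eta$. Equation (A1) is solved by
$$\psi_n=e^{-\kappa_ny}*\left[(\kappa_n+\mathsf D-\mathsf N)^{-1}(v/2-\mathsf D+\mathsf N)\psi_{n-1}\right].$$
For admissible variables,
$$\|(\kappa_n+\mathsf D)^{-1}\|\le\frac1{2\eta},\qquad\|(\kappa_n+\mathsf D)^{-1}\mathsf D\|\le\frac1\eta.$$
A Neumann series then bounds the operator in square brackets independently of $n$. The convolution sends $g_{j,n-1}$ to $g_{j,n}$. Hence $\chi_n$ is analytic on the admissible set, and for $n\ge1$ and $\ell\in J$,
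$$|\chi_n|\le C^n,\qquad|\partial_\ell\chi_n|\le C^n\left(1+\max_j|\kappa_j-\kappa_0|\right). \tag{A2}$$

We now return to $\kappa_j=\sqrt{\kappa^2+j\lambda}$ and use Eq. (A2) in two regions.

*The half-plane ${\rm Re}\,\kappa\ge0$.* Take principal roots, extended continuously to the imaginary axis. All $\kappa_j$ lie in one closed quadrant, and ${\rm Re}\,\kappa_j\ge{\rm Re}\,\kappa$. For $i\ne j$,
$$|\kappa_i+\kappa_j|^2\ge|\kappa_i|^2+|\kappa_j|^2\ge\max(\lambda,|\kappa_i|^2),\qquad|\kappa_j-\kappa|\le\sqrt{j\lambda}.$$
These values are admissible, and remain so when each is moved by at most $\eta$. Equation (A2), Cauchy's estimate in each variable and the chain rule give
$$|\chi_n|+|\partial_\ell\chi_n|\le C^n,\qquad|\partial_k\chi_n(ik)|\le C^n\sum_{j=0}^n\frac{k}{|k^2-j\lambda|^{1/2}}. \tag{A3}$$

*The region $|\kappa|\ge An$, with $A=3+\lambda$.* Here the roots continue analytically as $\kappa_j=\kappa\sqrt{1+j\lambda/\kappa^2}$. They satisfy $|\kappa_j-\kappa|\le1$ and are admissible. So $\chi_n$ is analytic and bounded by $C^n$ in the whole region, and
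$$\chi_n=a_{0,n}+a_{1,n}/\kappa+O(\kappa^{-2}).$$
The two coefficients are real, since $\chi_n$ is real for $\kappa>0$. By Cauchy's estimate they are bounded by $C^n$.

Put $\omega_n=\chi_n-a_{0,n}-a_{1,n}/(1+\kappa)$. For ${\rm Re}\,\kappa\ge0$ and $k\ge0$,
$$|\omega_n|\le\frac{C^n}{(1+|\kappa|)^2},\qquad|\partial_k\omega_n(ik)|\le\frac{C^n}{(1+k)^3}\left(1+\sum_{j=1}^n|k-\sqrt{j\lambda}|^{-1/2}\right).$$
For $|\kappa|\ge2An$ these follow from Cauchy's estimates in the variable $1/\kappa$. For $|\kappa|\le2An$ they follow from Eq. (A3), since any fixed power of $1+|\kappa|$ can then be absorbed into $C^n$.

Finally, multiply by $\alpha^n$, sum over $n\ge1$ with $C|\alpha|$ small, and divide by $a_0=1+\sum_{n\ge1}\alpha^na_{0,n}$. The series converges uniformly, and the series of derivatives converges locally in $L^1$. This gives Eqs. (7) and (8), together with the stated analyticity and absolute continuity.

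## References

[1] Bal G and Chou T 2004 On the reconstruction of diffusions from first-exit time distributions *Inverse Problems* **20** 1053

[2] Fok P-W and Chou T 2010 Reconstruction of potential energy profiles from multiple rupture time distributions, arXiv:1002.2990

[3] Mazzolo A 2023 First-passage time of a Brownian motion: two unexpected journeys, arXiv:2306.17656

[4] Keidar T D, Reuveni S and Sokolov I M 2026 The inverse mean first-passage time problem, arXiv:2611.03831

[5] Rösler U 1980 Unimodality of passage times for one-dimensional strong Markov processes *Ann. Probab.* **8** 853

[6] Yamazato M 1990 *Nagoya Math. J.* **119** 143; 1992 in *Probability Theory and Mathematical Statistics (Kiev, 1991)* p 422

[7] Jedidi W and Simon T 2015 Diffusion hitting times and the bell-shape, arXiv:1503.08549

[8] Lindner B 2004 Moments of the first passage time under external driving *J. Stat. Phys.* **117** 703

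[9] Urdapilleta E 2011 *Phys. Rev. E* **83** 021102; 2012 *J. Phys. A: Math. Theor.* **45** 185001

[10] Urdapilleta E 2015 First-passage-time statistics of a Brownian particle driven by an arbitrary unidimensional potential with a superimposed exponential time-dependent drift, arXiv:1511.07743

[11] Schwalger T, Fisch K, Benda J and Lindner B 2010 *PLoS Comput. Biol.* **6** e1001026; Schwalger T, Miklody D and Lindner B 2013 *Eur. Phys. J. Spec. Top.* **222** 2655

[12] Marchenko V A 1986 *Sturm–Liouville Operators and Applications* (Basel: Birkhäuser)

[13] Teschl G 2014 *Mathematical Methods in Quantum Mechanics* 2nd edn (Providence, RI: AMS) ch 9; Hartman P 1964 *Ordinary Differential Equations* (New York: Wiley) ch XI

[14] Killip R and Simon B 2009 Sum rules and spectral measures of Schrödinger operators with $L^2$ potentials *Ann. Math.* **170** 739, arXiv:math/0608767

[15] Shepp L A 1967 *Ann. Math. Statist.* **38** 1912; Novikov A A 1971 *Theory Probab. Appl.* **16** 449

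[16] Titchmarsh E C 1939 *The Theory of Functions* 2nd edn (Oxford: Oxford University Press)
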